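# Optimal Scaling Without a Quantum Computer: The Matrix-Vector Complexity of Linear and Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum interior point methods (QIPMs) promise to solve dense linear optimization (LO) problems in time quadratic in the dimension when their Newton systems are well conditioned. Their classical counterparts pay an extra factor $\sqrt n$. We show that this factor is unnecessary for the primal-dual Newton system. If the Newton matrix at the target point has condition number $\kappa$, a deterministic classical method reaches that point to precision $\epsilon$ with $O(\kappa^2\log(n\kappa)+\kappa\log(1/\epsilon))$ matrix-vector products. It needs no starting point and also solves convex quadratic, second-order cone and semidefinite problems. We prove that both terms are optimal up to a constant factor in high dimension, even for randomized algorithms. Thus LO is quadratically harder than solving its own Newton system. For the augmented system of the dual barrier method the answer is different: polynomially many products can be necessary even when its condition number is constant along the whole central path.

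## 1 Introduction

In this paper, we determine how many matrix-vector products a classical algorithm needs for an LO problem with a well-conditioned Newton system. For $A\in\mathbb R^{m\times n}$ of rank $m$, the primal and dual problems are

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{D}$$

Let $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$, and let $e$ be the all-one vector. A feasible triple with $Xs=\mu e$ is a *$\mu$-center*. The centers with $\mu>0$ form the central path, and those with $\mu=0$ are the optimal solutions. Throughout, $L$ denotes the number of bits of precision.

Short-step interior point methods (IPMs) follow the central path by solving $\widetilde O(\sqrt nL)$ Newton systems [17]. With the conjugate gradient (CG) method, this takes $\widetilde O(\sqrt n\,\kappa L)$ matrix-vector products, where $\kappa$ bounds the condition numbers along the path. Jiang, Kyng and Zöcklein [8] solve dense problems in time $n^{w+o(1)}L$, where $w$ is the matrix multiplication exponent, for which a recent preprint gives $w\le9/4$ [15]. Their method inverts a matrix in every iteration.

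Restarted first-order methods avoid factorizations [2]. The result closest to ours is Xiong's analysis [23] of the primal-dual hybrid gradient (PDHG) method on problems with a unique optimal basis. It identifies the basis in $\widetilde O(\kappa_A\Phi)$ iterations, where $\kappa_A$ is the condition number of $A$, and then converges at the speed of a linear solver. His measure $\Phi$ is at least $n$ on every instance.

QIPMs solve the Newton systems by quantum linear algebra and tomography [9, 10, 11]. Their practical cost has been questioned [3], but their asymptotic appeal is the dependence on $n$. Mohammadisiahroudi, Wu, Sampourmahani, Harkness and Terlaky [12] report $O(n^2L)$ scaling for dense problems at a fixed condition number, which is optimal because the input must be read. They argue that a classical analog needs $n^{2.5}$ operations. They also ask for a variant that avoids quantum random access memory (QRAM), needs no interior starting point, and handles semidefinite optimization.

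In this work, we show that the comparison with classical algorithms depends on which Newton system is well conditioned.

- **Primal-dual system (Theorem 1).** If the Newton matrix at the target center alone has condition number $\kappa$, then $O(\kappa^2\log(n\kappa)+\kappa L)$ products suffice, over any symmetric cone. For polylogarithmic $\kappa$, LO is therefore solved in time nearly linear in the number of nonzeros, per bit of precision.
- **Optimality (Theorem 2).** When $n$ is large compared with $\kappa$ and $L$, every randomized algorithm needs $\Omega(\kappa^2\log n+\kappa L)$ products. For a linear system, the complexity is $\Theta(\kappa L)$ [6].
- **Augmented system (Theorem 3).** If only the matrix used in the dual barrier method of [12] is well conditioned, then $\Omega(n^{1/48})$ products can be necessary. For that system, a polynomial overhead of matrix-free classical methods is real.

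The algorithm rests on one observation. We bend the complementarity curve outside a bounded region that contains the solution. After this change, the Newton matrix at the solution gives a *global* error bound with no dimension factor.

The rest of the paper is organized as follows. Section 2 proves the error bound, and Section 3 presents the algorithm. Sections 4 and 5 prove the two lower bounds. Section 6 discusses applications, and Section 7 concludes. We count exact real arithmetic operations, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2 Clipped Complementarity Conditions

We treat the more general problem

$$\min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\in\mathcal K\},\qquad Q\succeq0.\tag{1}$$

Here $\mathcal K$ is the cone of squares of an $n$-dimensional Euclidean Jordan algebra with product $\circ$, identity $e$, and the trace inner product. For LO, $Q=0$ and $\circ$ is the entrywise product. For semidefinite optimization, $x\circ s=(xs+sx)/2$.

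We use the following standard facts [7]. Each element has a spectral decomposition $a=\sum_it_ie_i$ in a Jordan frame, with $\sum_ie_i=e$, and scalar functions act on the eigenvalues $t_i$. The operator $\mathsf L_a:u\mapsto a\circ u$ is self-adjoint, is positive semidefinite for $a\in\mathcal K$, and has norm $\|a\|_\infty:=\max_i|t_i|\le\|a\|$. Two elements of $\mathcal K$ whose product is $\mu e$ share a Jordan frame.

Fix $\mu\ge0$. Our target is a $\mu$-center, that is, a triple satisfying

$$Ax^*=b,\qquad A^Ty^*+s^*-Qx^*=c,\qquad x^*\circ s^*=\mu e,\qquad x^*,s^*\in\mathcal K.$$

The primal-dual Newton matrix at this point is

$$N=\begin{bmatrix}A&0&0\\-Q&A^T&I\\ \mathsf L_{s^*}&0&\mathsf L_{x^*}\end{bmatrix}.$$

For $\kappa\ge1$, we call the problem *$\kappa$-conditioned* if

$$\|A\|,\ \|Q\|,\ \|x^*\|_\infty,\ \|s^*\|_\infty\le1,\qquad \|c\|\le3\sqrt n,\qquad\|N^{-1}\|\le\kappa.\tag{2}$$

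Once $\|A\|,\|Q\|\le1$, as block-encodings also require, the rest of (2) is a normalization. Indeed, $\omega=\|N\|$ is at least $\max\{1,\|x^*\|_\infty,\|s^*\|_\infty\}$. Dividing $b,c$ by $\omega$ and $\mu$ by $\omega^2$ divides the target and the last block row of $N$ by $\omega$. The new inverse has norm at most $\|N\|\|N^{-1}\|$, the original condition number.

Moreover, $\sigma_{\min}(A)\ge1/\kappa$ and $\|c-A^Ty^*\|\le2\sqrt n$. If $c$ is too long, $O(\kappa\log\|c\|)$ CG steps therefore replace it by some $c-A^Ty$ of norm at most $3\sqrt n$, without changing $N$. Like quantum linear solvers, our algorithm takes upper bounds on the scale and the condition number as input.

The curve $\{(p,q)\ge0:pq=\mu\}$ is described by $p+q=\sqrt{(p-q)^2+4\mu}$, the Chen–Harker–Kanzow–Smale smoothing function [5]. We clip this function:

$$\phi(t)=\min\{\sqrt{t^2+4\mu},\,3\},\qquad p(t)=\frac{\phi(t)+t}2,\qquad q(t)=\frac{\phi(t)-t}2.$$

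Let $\Gamma=\{(p(a),q(a)):a\in\mathbb R^n\}$. The eigenvalues of $x^*+s^*$ are at most $2$, so $(x^*,s^*)\in\Gamma$. Pairs in $\Gamma$ that are far from the target may leave the cone.

Clipping is a primal-dual relative of the quadratic extensions used in [4]. Part (b) below is a dimension-free form of the square-root error estimates known for linear matrix inequalities [20].

**Lemma 1.** *(a) Any $(x,s),(x',s')\in\Gamma$ satisfy $\langle x-x',s-s'\rangle\le0$.*

*(b) If $(x,s)\in\Gamma$, $\Delta x=x-x^*$ and $\Delta s=s-s^*$, then*

$$\|s^*\circ\Delta x+x^*\circ\Delta s\|^2\le-3\langle\Delta x,\Delta s\rangle.$$

*Proof.* We begin with scalars. Since $\phi$ is 1-Lipschitz, $p$ is nondecreasing and $q$ is nonincreasing, which gives (a).

For (b), let $p^*=p(t^*)$ and $q^*=q(t^*)$ lie in $[0,1]$. The map $t\mapsto-t$ exchanges $p$ and $q$, so we may assume $t\ge t^*$. Put $\bar t=\min\{t,\sqrt{9-4\mu}\}$ and

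$$\alpha=p(\bar t)-p^*\in[0,3],\qquad\beta=q^*-q(\bar t)\in[0,1],\qquad\gamma=(t-\bar t)/2\ge0.$$

Then $\Delta p=\alpha+\gamma$ and $\Delta q=-(\beta+\gamma)$. From $(p^*+\alpha)(q^*-\beta)=p^*q^*$ we get $q^*\alpha-p^*\beta=\alpha\beta$. Hence

$$|q^*\Delta p+p^*\Delta q|\le\alpha\beta+\gamma\le\min\{\alpha+\gamma,\ 3(\beta+\gamma)\}.$$

Multiplying the last two bounds proves the scalar case.

In general, write $x-s=\sum_it_ie_i$ and $x^*-s^*=\sum_jt_j^*e_j^*$. Put

$$\Delta p_{ij}=p(t_i)-p(t_j^*),\quad\Delta q_{ij}=q(t_i)-q(t_j^*),\quad\theta_{ij}=q(t_j^*)\Delta p_{ij}+p(t_j^*)\Delta q_{ij}.$$

Both frames sum to $e$, so

$$\langle\Delta x,\Delta s\rangle=\sum_{i,j}\Delta p_{ij}\Delta q_{ij}\langle e_i,e_j^*\rangle,\qquad\langle e_i,e_j^*\rangle\ge0.\tag{3}$$

The same identity holds for any two pairs in $\Gamma$, which proves (a). Similarly,

$$w:=s^*\circ\Delta x+x^*\circ\Delta s=\sum_j\mathsf L_{e_j^*}u_j,\qquad u_j=\sum_i\theta_{ij}e_i.$$

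The operators $\mathsf L_{e_j^*}$ are positive semidefinite and sum to $I$. Applying Cauchy–Schwarz to $\|w\|^2=\sum_j\langle w,\mathsf L_{e_j^*}u_j\rangle$ gives

$$\|w\|^2\le\sum_j\langle u_j,\mathsf L_{e_j^*}u_j\rangle=\sum_j\langle u_j\circ u_j,e_j^*\rangle=\sum_{i,j}\theta_{ij}^2\langle e_i,e_j^*\rangle.$$

The scalar inequality and (3) now give (b). ∎

**Lemma 2.** *For $(x,s)\in\Gamma$ and $y\in\mathbb R^m$, let*

$$\rho=\|(Ax-b,\ A^Ty+s-Qx-c)\|,\qquad\delta=\|(x,y,s)-(x^*,y^*,s^*)\|.$$

*Then $\delta\le4\kappa^2\rho$. If $\delta\le1/(2\kappa)$, then also $\delta\le2\kappa\rho$.*

*Proof.* The two residuals are $r_p=A\Delta x$ and $r_d=A^T\Delta y+\Delta s-Q\Delta x$. Therefore

$$-\langle\Delta x,\Delta s\rangle=\langle r_p,\Delta y\rangle-\langle r_d,\Delta x\rangle-\langle\Delta x,Q\Delta x\rangle\le\rho\delta.$$

By Lemma 1(b),

$$\delta^2\le\kappa^2\|N(\Delta x,\Delta y,\Delta s)\|^2\le\kappa^2(\rho^2+3\rho\delta).$$

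Either $\delta\le\rho$, or the right side is at most $4\kappa^2\rho\delta$. Both cases give the first claim.

If $\delta\le1/(2\kappa)$, then $\|x+s\|_\infty\le2+\sqrt2\delta<3$. No eigenvalue is clipped, so $x\circ s=\mu e$. The last block of $N(\Delta x,\Delta y,\Delta s)$ then equals $-\Delta x\circ\Delta s$, whose norm is at most $\delta^2/2$. Thus $\delta\le\kappa\rho+\kappa\delta^2/2\le\kappa\rho+\delta/4$. ∎

## 3 Iterative Refinement with Matrix-Vector Products

For $z=(x,y)$, define

$$F(z)=(c+Qx-A^Ty,\ Ax-b),\qquad\mathcal T(z)=\{(-s,0):(x,s)\in\Gamma\}.$$

The map $F$ is monotone and 2-Lipschitz, and $\mathcal T$ is monotone by Lemma 1(a). The point $z^*=(x^*,y^*)$ is a zero of $F+\mathcal T$.

The resolvent $J=(I+\mathcal T/6)^{-1}$ is explicit. The scalar curve $\Gamma$ is the boundary of the union of the upward closed sets $\{p,q\ge0,\ pq\ge\mu\}$ and $\{p+q\ge3\}$. Intersecting it with the line $p-q/6=t$ gives

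$$J(a,y)=(\pi(a),y),\qquad\pi(t)=\min\Big\{\frac{t+\sqrt{t^2+2\mu/3}}2,\ \frac{6t+3}7\Big\}.$$

Since $J$ is defined everywhere, $\mathcal T$ is maximal monotone. For LO with $\mu=0$, the usual projection $\max\{t,0\}$ is simply replaced by $\min\{\max\{t,0\},(6t+3)/7\}$.

Each refinement round approximates one proximal point step [16] by Tseng's splitting method [21].

> **Algorithm 1: Clipped Iterative Refinement**
>
> **Input:** a $\kappa$-conditioned problem, $\mu\ge0$, and $\epsilon\in(0,1)$.
>
> 1. Set $\bar z\gets0$ and $D\gets6\kappa\sqrt n$.
> 2. While $D>\epsilon/2$:
>    - Set $\lambda\gets1/(16\kappa^2)$ if $D>\kappa^{-2}$, and $\lambda\gets1/(8\kappa)$ otherwise.
>    - Define $G(z)=F(z)+\lambda(z-\bar z)$ and set $z\gets\bar z$.
>    - Repeat $\lceil17/\lambda\rceil$ times: $\ w\gets J(z-G(z)/6)$, then $z\gets w+(G(z)-G(w))/6$.
>    - Set $\bar z\gets z$ and $D\gets D/2$.
> 3. Return $(x,y)=\bar z$ and $s=c+Qx-A^Ty$.

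**Lemma 3.** *Algorithm 1 maintains $\|\bar z-z^*\|\le D$.*

*Proof.* Initially, $\|x^*\|\le\sqrt n$ and $\|y^*\|\le\kappa\|A^Ty^*\|\le5\kappa\sqrt n$.

Consider one round. The operator $G+\mathcal T$ is maximal monotone and $\lambda$-strongly monotone, so it has a unique zero $\hat z$. We have $\lambda(\bar z-\hat z)\in(F+\mathcal T)(\hat z)$. Monotonicity gives $\langle\bar z-\hat z,\hat z-z^*\rangle\ge0$, and hence $\|\bar z-\hat z\|\le D$. So Lemma 2 applies to $\hat z$, for a suitable $\hat s$, with $\rho\le\lambda D$.

If $D>\kappa^{-2}$, its first claim gives $\delta\le D/4$. Otherwise, its first claim gives $\delta\le\kappa D/2\le1/(2\kappa)$, and its second gives $\delta\le D/4$. In both cases $\|\hat z-z^*\|\le D/4$.

An inner step $z\mapsto z^+$ satisfies $6(z-z^+)\in(G+\mathcal T)(w)$. It also satisfies $\|z^+-w\|\le\|z-w\|/2$, because $G$ is 3-Lipschitz. Thus

$$\begin{aligned}\|z^+-\hat z\|^2&=\|z-\hat z\|^2-\|z-w\|^2+\|z^+-w\|^2-2\langle z-z^+,w-\hat z\rangle\\&\le\|z-\hat z\|^2-\tfrac34\|z-w\|^2-\tfrac\lambda3\|w-\hat z\|^2\\&\le(1-\lambda/6)\|z-\hat z\|^2.\end{aligned}$$

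Since $\exp(-17/6)<1/16$, the round ends within $D/4$ of $\hat z$, and so within $D/2$ of $z^*$. ∎

### 3.1 Total Complexity

**Theorem 1.** *For every $\kappa$-conditioned problem (1), Algorithm 1 returns a triple within distance $\epsilon$ of $(x^*,y^*,s^*)$ after*

$$O\big(\kappa^2\log(2n\kappa)+\kappa\log(1/\epsilon)\big)$$

*inner steps. Each step uses $O(1)$ products with $A$, $A^T$ and $Q$, one spectral decomposition, and $O(n)$ other operations. For LO with $\mu=0$, the optimal basis is identified after $O(\kappa^2\log(2n\kappa))$ steps.*

*Proof.* There are $O(\log(2n\kappa))$ rounds with $D>\kappa^{-2}$, each of $O(\kappa^2)$ steps. There are $O(\log(2/\epsilon))$ other rounds, each of $O(\kappa)$ steps. By Lemma 3, the final error in $s$ is at most $\sqrt2D$, so the total error is at most $\sqrt3D\le\epsilon$.

For LO with $\mu=0$, the $i$th row of the last block of $N$ has norm $x_i^*+s_i^*$, which is therefore at least $1/\kappa$. With $\epsilon=1/(2\kappa)$, the set $\{i:x_i>s_i\}$ is the optimal basis. ∎

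For dense LO, the cost is $O(n^2\kappa L)$ whenever $L\ge\kappa\log(2n\kappa)$. Table 1 compares the bounds.

**Table 1.** Complexity for dense LO with $m=\Theta(n)$.

| Algorithm | Quantum cost | Classical operations |
|---|---|---|
| Long-step IPM [8] | | $n^{w+o(1)}L$ |
| Short-step IPM with CG | | $\widetilde O(n^{2.5}\kappa L)$ |
| Restarted PDHG [23] | | $\widetilde O(n^2(\kappa_A\Phi+\kappa L))$, with $\Phi\ge n$ |
| Inexact feasible QIPM [11] | $\widetilde O(n^{1.5}\kappa_A^2\omega^5L)$ | $\widetilde O(n^{2.5}L)$ |
| Almost-exact QIPM [12] | $\widetilde O(n^{1.5}\kappa_0L)$ | $O(n^2L)$ |
| **Algorithm 1** | | $O(n^2(\kappa^2\log(n\kappa)+\kappa L))$ |

*Note.* The quantum rows count QRAM queries and are quoted from [12]. There $\omega$ bounds the optimal solution, and $\kappa_0$ is the initial condition number of the system in Section 5. In the CG row, $\kappa$ must bound the whole path.

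Theorem 1 also applies when the orthogonal subspaces system $W=[-X^*A^T\ \ S^*V]$ of [11] is well conditioned, where $V$ is an orthonormal basis of $\ker A$. Take $\|A\|=1$ and $\|x^*\|_\infty,\|s^*\|_\infty\le1$. For a right-hand side $(r_1,r_2,r_3)$, substitute $\Delta x=A^+r_1+V\nu$ and $\Delta s=r_2-A^T\Delta y$. This shows $\|N^{-1}\|=O(\kappa_A\|W^{-1}\|)$.

For $\mu>0$, the two column blocks of $W$ are orthogonal and $x_i^*,s_i^*\ge\mu$. Hence $\|N^{-1}\|=O(\kappa_A^2/\mu)$, so degenerate problems are covered at any fixed precision.

## 4 Optimality of the Bound

A *matrix-free algorithm* knows $b$ and $c$ and accesses $A$ through exact products $Au$ and $A^Tu$. It may be randomized and may perform arbitrary computations between products.

**Theorem 2.** *There is a constant $C$ with the following property. Let $\kappa\ge C$, $0<\epsilon\le1/100$ and $\kappa\log(1/\epsilon)\le n^{1/40}$. Suppose that a matrix-free algorithm finds a point within distance $\epsilon$ of $x^*$, with probability at least $1/2$, on every $\kappa$-conditioned LO problem with $n$ variables and $\mu=0$. Then its worst-case number of products is*

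$$\Omega\big(\kappa^2\log n+\kappa\log(1/\epsilon)\big).$$

The proof hides a chain of vectors that can only be discovered one at a time, a strategy going back to Nemirovski [13]. We separate the nonlinear stages by linear delays, as in lower bounds for affinely constrained minimization [18].

Since the orthant is not rotation invariant, we hide sign vectors instead of Gaussian ones. We control adaptive queries through likelihood ratios, as in [19]. The relevant exponential moments are borderline here, and we use weights that vary along the chain to keep them bounded.

### 4.1 A Hidden Chain of Sign Vectors

For a large integer $P$, put $d=P^8$ and $\sigma=d^{-2}$. Draw $v_0,\dots,v_P$ independently and uniformly from $\{\pm1\}^d$. Given these vectors, draw independent orthogonal matrices $U_1,\dots,U_P$. The density of $U_i$ with respect to Haar measure is proportional to

$$\exp\big(-\|U_iv_{i-1}-v_i\|^2/2\sigma^2\big).$$

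In one *round*, an algorithm chooses vectors $a_1,\dots,a_P$ and asks either for all $U_ia_i$ or for all $U_i^Ta_i$.

**Lemma 4.** *As $P\to\infty$, the following statements hold.*

*(a) With probability $1-o(1)$, we have $\|U_iv_{i-1}-v_i\|\le1/d$ for every $i$.*

*(b) For any $\ell\le P$, an algorithm that knows $v_0$ and uses at most $\ell-2$ rounds outputs $v_\ell$ with probability $o(1)$.*

*Proof.* Let $\xi$ be uniform on the unit sphere of $\mathbb R^k$, whose area we denote by $\varsigma_k$. The distance $\tau$ from $\xi$ to a fixed unit vector has density $(\varsigma_{k-1}/\varsigma_k)\tau^{k-2}(1-\tau^2/4)^{(k-3)/2}$. Hence, for a standard Gaussian $g\in\mathbb R^{k-1}$,

$$I_k(\gamma):=\mathbb E\exp(-\gamma\tau^2/2)=\frac{(2\pi/\gamma)^{(k-1)/2}}{\varsigma_k}\ \mathbb E\Big(1-\frac{\|g\|^2}{4\gamma}\Big)_+^{(k-3)/2}.\tag{4}$$

For $k\ge5$, the last expectation lies in $[1-k^2/(8\gamma),1]$. Take $k=d$ and $\gamma=d/\sigma^2$. Then the density of $\|U_iv_{i-1}-v_i\|^2/\sigma^2$ is at most twice the $\chi^2_{d-1}$ density. By Markov's inequality, (a) fails with probability at most $2P/d$.

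We prove (b) in three steps, with the coins of the algorithm fixed.

*Step 1: the likelihood ratio of one matrix.* After some rounds, the answers determine $U_i$ on a subspace $\mathcal X_i$ of dimension $k\le P$, with image $\mathcal Y_i$. Let $\Pi$ denote orthogonal projection, and put

$$u=U_i\Pi_{\mathcal X_i}v_{i-1},\qquad u'=\Pi_{\mathcal Y_i}v_i,\qquad\alpha_i=\|u\|^2,\qquad\beta_i=\|u'\|^2.$$

We call $\alpha_i$ and $\beta_i$ the *overlaps*. Given the sign vectors, let $\Lambda_i$ be the likelihood ratio of these answers relative to a Haar matrix. It is the average of the density of $U_i$ over all Haar completions.

A completion sends the unexplored part of $v_{i-1}$ in a uniform direction of $\mathcal Y_i^\perp$. With $r=\sqrt{d-\alpha_i}$ and $r'=\sqrt{d-\beta_i}$, this gives

$$\Lambda_i=\exp\Big(-\frac{\|u-u'\|^2+(r-r')^2}{2\sigma^2}\Big)\frac{I_{d-k}(rr'/\sigma^2)}{I_d(d/\sigma^2)}.$$

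By (4) and $\varsigma_d\le\varsigma_{d-k}$,

$$\Lambda_i\le2\,(d/\sigma^2)^{k/2}\,(d/rr')^{d/2}\exp(-\|u-u'\|^2/2\sigma^2).$$

Suppose $\alpha_i,\beta_i\le2\sqrt d$. Then $(d/rr')^{d/2}\le\exp((\alpha_i+\beta_i)/4+2)$. Moreover,

$$|\alpha_i-\beta_i|/4\le\tfrac12\sqrt d\,\|u-u'\|\le\|u-u'\|^2/2\sigma^2+1.$$

We may therefore move weight freely between the two overlaps. With $\theta_i=i/(P+1)$, we obtain

$$\Lambda_i\le d^{3P}\exp\Big(\frac{(1-\theta_i)\alpha_i+\theta_i\beta_i}2\Big).\tag{5}$$

*Step 2: a reference experiment.* Draw the sign vectors as before. In round $t$, answer the query to $U_i$ as follows.

- If $i\le t$, use its true conditional law, given $v_{i-1},v_i$ and its earlier answers.
- If $i>t$, use the conditional law of a Haar matrix, given its earlier answers.

The conditional likelihood ratios telescope. Just before the answers of round $t$, the true experiment thus has density $\prod_i\Lambda_i$ with respect to the reference experiment. Here $\Lambda_i$ is evaluated after round $\min\{t,i\}-1$, and from now on $\mathcal X_i,\mathcal Y_i,\alpha_i,\beta_i$ refer to that time.

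For $t<j\le P$, let $\mathcal E_{t,j}$ be the event that all these overlaps are at most $2\sqrt d$ and that adding the round-$t$ query to $U_j$ makes the overlap on the queried side exceed $\sqrt d$. This event is determined before the answers of round $t$.

Put $\eta=1/(2P+2)$. On $\mathcal E_{t,j}$, inequality (5) gives

$$\prod_i\Lambda_i\le d^{3P^2}\exp(-\eta\sqrt d/2)\,\exp\Big(\frac12\sum_iv_i^TH_iv_i\Big).$$

Here $H_i=\theta_i\Pi_{\mathcal Y_i}+(1-\theta_{i+1})\Pi_{\mathcal X_{i+1}}$, with missing terms omitted. For the one sign vector whose overlap exceeds $\sqrt d$, we add to $H_i$ the projector onto the enlarged query space, multiplied by $\eta$. Since $\theta_i+1-\theta_{i+1}=1-2\eta$, we have $0\preceq H_i\preceq(1-\eta)I$ and $\operatorname{rank}H_i\le3P$.

In the reference experiment, the queries of rounds $1,\dots,i$ depend only on $v_0,\dots,v_{i-1}$ and on independent auxiliary randomness. The Haar answers introduce no further dependence on the sign vectors. Thus $H_0=0$, and $H_i$ does not depend on $v_i,\dots,v_P$. This also holds for the added projector, because $j-1\ge t$.

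For a fixed such $H$, a uniform sign vector $v$ and a standard Gaussian $g$,

$$\mathbb E\exp(v^THv/2)=\mathbb E\exp(g^TH^{1/2}v)\le\mathbb E\exp(g^THg/2)=\det(I-H)^{-1/2}\le\eta^{-3P/2}.$$

Integrating over $v_P,v_{P-1},\dots,v_1$ in this order, we find that the true probability of $\mathcal E_{t,j}$ is at most

$$d^{3P^2}\eta^{-3P^2/2}\exp(-\eta\sqrt d/2)=\exp(-\Omega(P^3)).$$

*Step 3: conclusion.* With probability $1-o(1)$, statement (a) holds and no $\mathcal E_{t,j}$ occurs. Under (a), the square roots of the two overlaps of a matrix differ by at most $1$. By induction on $t$, both overlaps of $U_j$ are then at most $(d^{1/4}+1)^2\le2\sqrt d$ after every round $t<j$.

Treat the output as a query to $U_\ell^T$ in round $\ell-1$. If it were $v_\ell$, the overlap would be $d$, a contradiction. ∎

From now on we condition on the event in Lemma 4(a). It also gives $\|U_i^Tv_i-v_{i-1}\|\le1/d$.

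### 4.2 Proof of Theorem 2

Let $K=\lfloor\kappa/C'\rfloor\ge2$ for a large constant $C'$. Put $h=\lfloor\frac12\log_2n\rfloor$, $J=Kh$ and $P=KJ$. For $0\le j\le J$, define

$$k_j=2^{\lfloor(J-j)/K\rfloor},\qquad g_j=1+\frac2{k_j}\sum_{i=j+1}^Jk_i.$$

Then $g_J=1$, $g_j+1\le4K$, and

$$g_j-(g_{j+1}+1)k_{j+1}/k_j=1\qquad(j<J).\tag{6}$$

Let $E_k:\mathbb R^d\to\mathbb R^{kd}$ be the isometry $v\mapsto k^{-1/2}(v,\dots,v)$. The vector $\hat v_j=\sqrt{k_j}E_{k_j}v_{jK}$ consists of $k_j$ copies of $v_{jK}$. Put

$$T_j=\sqrt{k_j/k_{j-1}}\ E_{k_j}U_{jK}\cdots U_{(j-1)K+1}E_{k_{j-1}}^T.$$

Up to entrywise error $K/d$, we have $T_j\hat v_{j-1}=\hat v_j$ and $T_j^T\hat v_j=(k_j/k_{j-1})\hat v_{j-1}$. Consider the problem

$$\min\ \sum_{j=1}^J\|t_j\|_1\quad\text{s.t.}\quad t_j=(g_j+1)T_jw_{j-1}-g_jw_j,\quad-e\le w_j\le e,\quad w_0=\hat v_0.\tag{7}$$

*The optimal solution.* At $w_j=\hat v_j$, each $t_j$ is within $4K^2/d\le1/2$ of $\hat v_j$ entrywise. The objective is therefore differentiable in $w$ at this point. By (6), its gradient with respect to $w_j$ is within $1/2$ of $-\hat v_j$ entrywise. So this vertex of the box is the unique minimizer.

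*Standard form.* Write $E=E_{Kk_0}$ and $U_{j,i}=U_{(j-1)K+i}$. Replace the equation for $t_j$ by

$$\begin{aligned}K^{-1/2}u_{j,1}&=EU_{j,1}E_{k_{j-1}}^Tw_{j-1},\\u_{j,i}&=EU_{j,i}E^Tu_{j,i-1}\qquad(2\le i\le K),\\K^{-1}(t_j+g_jw_j)&=(g_j+1)K^{-3/2}\sqrt{k_j/k_{j-1}}\ E_{k_j}E^Tu_{j,K}.\end{aligned}\tag{8}$$

Use the nonnegative variables $u_{j,i}+3e$, $t_j^\pm$ and $w_j^\pm$. Substitute $t_j=t_j^+-t_j^-$ and $w_j=w_j^+-e$, add the equations $w_j^++w_j^-=2e$, and minimize $\sum_je^T(t_j^++t_j^-)$.

Each block row and block column contains $O(1)$ blocks of norm $O(1)$, so $\|A\|=O(1)$. One round simulates a product with $A$ or $A^T$, and one round computes $b$.

*Conditioning.* At the optimum, the entries of $u_{j,i}$ have absolute value at most $1+K/d$. The optimal basis $\mathcal B$ consists of all shifted $u$-variables, one member of each pair $t^\pm$, and one member of each pair $w^\pm$. All basic values and all nonbasic reduced costs lie in $[1/2,5]$.

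We next solve a system with the basis matrix $A_{\mathcal B}$. Let $r_j$ be the norm of the part of the right-hand side that belongs to stage $j$, with $r_0=0$. The box equations give $\|\Delta w_j\|\le r_j$. Forward substitution in (8) and Cauchy–Schwarz give

$$\|\Delta u_{j,i}\|\le\sqrt K(r_{j-1}+2r_j),\qquad\|\Delta t_j\|=O(K)(r_{j-1}+r_j).$$

Summing squares yields $\|A_{\mathcal B}^{-1}\|=O(K)$.

In a system with matrix $N$, the last block determines the nonbasic part of $\Delta x$ and the basic part of $\Delta s$ with $O(1)$ amplification. One solve with $A_{\mathcal B}$ gives the rest of $\Delta x$. A separate solve with $A_{\mathcal B}^T$ gives $\Delta y$ and the rest of $\Delta s$. Hence $\|N^{-1}\|=O(K)$.

The problem has $O(PK2^hd)=O(K^{19}h^9\sqrt n)\le n$ variables. We pad it to $n$ with zero-cost variables fixed at $1$. After dividing the equations by a constant, and then $b$ and $c$ by $5$, it is $\kappa$-conditioned.

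*The first term.* An $\epsilon$-approximation of $x^*$ reveals the signs of $w_J$, which form $v_P$. By Lemma 4, this takes $P-O(1)=\Omega(\kappa^2\log n)$ products.

*The second term.* This term is known for linear systems [6], and Lemma 4 gives it directly in our setting. Take $P=\lfloor\frac K2\ln\frac1{20\epsilon}\rfloor$, the zero objective, and the constraints

$$u_i=(1-1/K)U_iu_{i-1},\qquad u_i\ge-3e\qquad(1\le i\le P),\qquad u_0=v_0.$$

The constraint matrix is square, and its inverse has norm at most $K$. There are $P^9\le n$ shifted variables, all with values in $[1,5]$. The same padding and scaling make the problem $\kappa$-conditioned.

The entries of $u_P$ have the signs of $v_P$ and absolute value at least $\frac12\exp(-2P/K)\ge10\epsilon$. So $P-O(1)=\Omega(\kappa\log(1/\epsilon))$ products are needed. The larger of the two bounds proves the theorem. ∎

## 5 The Augmented System of the Dual Barrier Method

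The almost-exact QIPM of [12] uses the matrix

$$M(\mu)=\begin{bmatrix}S(\mu)^2&A^T\\A&0\end{bmatrix}.$$

It can remain well conditioned on degenerate problems, for which $N$ becomes singular. Theorem 1 has no analog for this matrix.

**Theorem 3.** *For infinitely many $n$, there is a distribution over LO problems with $n$ variables that has the following properties.*

1. *For every $\mu>0$, both $\|M(\mu)\|$ and $\|M(\mu)^{-1}\|$ are bounded by an absolute constant.*
2. *The primal optimal solution $x^*$ is unique. Each problem comes with a strictly feasible primal-dual point satisfying $\|X^0s^0/\mu^0-e\|\le1/4$, where $\mu^0\le n$.*
3. *Even given this point, a matrix-free algorithm needs $\Omega(n^{1/48})$ products to find $x$ with $\|x-x^*\|\le1/2$ with probability at least $1/2$.*

*Proof.* Use Lemma 4 with $P=K$, so that $d=K^8$. Put $B=K^{12}$ and $g_j=K+1-j$. The variables are $w_j,t_j,r_j\in\mathbb R^d$ for $1\le j\le K$, and scalars $\xi_0,\dots,\xi_K$. The scalars act as a clock that releases the stages one at a time as $\mu$ decreases. Write

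$$\rho_j=B^{-1}\sum_{i>j}g_i\xi_i\quad(0\le j\le K),\qquad w_0=\rho_0v_0.$$

An inequality of *multiplicity* $k$ is divided by $\sqrt k$ and repeated $k$ times. Consider

$$\begin{aligned}\min\ \ &B^2\xi_0+\sum_{j=1}^K(\xi_j+g_je^Tt_j+3e^Tr_j)\\\text{s.t.}\ \ &\xi_0\ge0&&\text{(multiplicity }B^4),\\&t_j\ge\pm(U_jw_{j-1}-w_j)&&\text{(multiplicity }g_j^2),\\&\xi_j\ge0,\quad\xi_j\ge Bg_j-\xi_0/B,\\&r_j\ge\pm w_j,\quad r_j\ge\rho_je.\end{aligned}$$

Write this as $\min\{\gamma^Tu:x=Gu-h\ge0\}$. Then $\|G\|=O(1)$, and $x$ has $n=\Theta(K^{48})$ entries.

Fix $\mu>0$. We will construct an interior point whose vector $s=\mu X^{-1}e$ satisfies, uniformly in $\mu$,

$$\|\gamma-G^Ts\|=O(1/K),\qquad\|s\|_\infty\le3,\qquad\sigma_{\min}(SG)=\Omega(1).\tag{9}$$

Here $\gamma-G^Ts$ is the gradient of the barrier function $\gamma^Tu-\mu\sum_i\log x_i$.

*Step 1: the clock.* Set $\xi_0=B^2\mu$, so that its rows have $s$-value $1$. Choose $\xi_j$ so that the $s$-values of its two rows sum to $1$. Then $0\le\xi_j-B(g_j-\mu)_+\le2\mu$. With

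$$\Delta_j=g_j(g_j-\mu)_+,\qquad Y_j=\sum_{i>j}\Delta_i\le K^3,$$

we have $|\rho_j-Y_j|\le2K^2\mu/B$.

*Step 2: a scalar problem.* Minimizing the barrier function over a coordinate of $t_j$ or $r_j$ produces the convex functions

$$H_j(a)=\min_t\{g_jt-g_j^2\mu\log(t^2-a^2)\},$$

$$W(a;\rho)=\min_r\{3r-\mu\log(r^2-a^2)-\mu\log(r-\rho)\},$$

where $t>|a|$ and $r>\max\{|a|,\rho\}$. Both functions are even in $a$. Direct calculation gives

$$H_j'(a)=g_j\psi\Big(\frac a{g_j\mu}\Big),\qquad\psi(\tau)=\frac\tau{1+\sqrt{1+\tau^2}},\qquad H_j''(a)\le\min\Big\{\frac1\mu,\frac{g_j^2\mu}{a^2}\Big\}.$$

For $W$, the numbers $\alpha^\pm=\mu/(r\mp a)$ and $\beta=\mu/(r-\rho)$ sum to $3$ at the minimizer. The derivative in $a$ is $W'=\alpha^+-\alpha^-$, and all second derivatives of $W$ are $O(1/\mu)$.

Let $a_1,\dots,a_K$ minimize $\sum_j[H_j(a_{j-1}-a_j)+W(a_j;Y_j)]$, with $a_0=Y_0$. Setting $H_{K+1}=0$, we have

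$$W'(a_j;Y_j)=H_j'(a_{j-1}-a_j)-H_{j+1}'(a_j-a_{j+1}).\tag{10}$$

We claim that $|a_j-Y_j|\le3\mu$ for all $j$.

Note that $H_j'(\Delta_j)=f(g_j)$, where $f(g)=g\,\psi((g/\mu-1)_+)$. For $g>\mu$, put $\tau=g/\mu-1$ and $q=\sqrt{1+\tau^2}$. Then

$$f'(g)=\frac{\tau q+1+\tau}{q+q^2}\in[1/2,2].$$

So $\varphi_j:=f(g_j)-f(g_j-1)$ lies in $[0,2]$, and $\varphi_j\ge1/2$ whenever $Y_j>0$.

Suppose that $a_j-Y_j$ is maximal at $j$ and exceeds $3\mu$. Then (10) gives $W'\le\varphi_j\le2$. But $\alpha^-<1/6$ and $\beta<1/3$, so $W'=3-2\alpha^--\beta>2$, a contradiction.

Suppose instead that $a_j-Y_j$ is minimal at $j$ and is below $-3\mu$. Then $\varphi_j\le W'\le\alpha^+<1/3$, which forces $Y_j=0$. Thus $a_j<0$ and $W'<0\le\varphi_j$, again a contradiction. This proves the claim.

*Step 3: verification of (9).* Set $w_j=a_jv_j$, and choose $t_j,r_j$ to minimize the barrier function. Its gradient vanishes in $t$ and $r$. Its gradient in $\xi$ comes only from coefficients containing $1/B$ and has norm $O(K^3d/B)=O(1/K)$. Its gradient in $w_j$ is

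$$W'(w_j;\rho_j)-H_j'(U_jw_{j-1}-w_j)+U_{j+1}^TH_{j+1}'(U_{j+1}w_j-w_{j+1}),$$

with the functions applied entrywise. By (10), this would vanish if $\rho_i=Y_i$ and $U_iv_{i-1}=v_i$ for all $i$. There are three sources of error.

- Replacing $Y_i$ by $\rho_i$ contributes $O(K^2\sqrt d/B)$.
- The argument of $H_j'$ has a further error of norm $O((K^3+\mu)/d)$. If $\mu\ge1/20$, the bound $H_j''\le1/\mu$ makes its contribution $O(K^3/d)$. If $\mu<1/20$, then $a_{j-1}-a_j\ge\Delta_j-6\mu>0.6$. All relevant arguments then exceed $1/2$ in absolute value, so $H_j''\le K^2$ and the contribution is $O(K^5/d)$.
- Replacing $U_{j+1}^Tv_{j+1}$ by $v_j$ contributes $O(K/d)$.

Summing over $j$ proves the first bound in (9).

For the second bound, the two $s$-values belonging to a coordinate of $t_j$ sum to $1$, and the three belonging to a coordinate of $r_j$ sum to $3$. The clock rows were treated in Step 1.

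For the third bound, note that $|a_j-\rho_j|\le4\mu$. Each entry of $r_j$ is at most $\max\{|a_j|,\rho_j\}+\mu\le\rho_j+5\mu$. Hence all of the following rows have $s$-value at least $1/9$:

- the rows of $\xi_0$, and the row with the larger $s$-value for each $\xi_j$;
- the rows $r_j-\rho_je$ and $r_j-\operatorname{diag}(v_j)w_j$;
- for each coordinate of $t_j$, all copies of the row with the larger $s$-value.

In the variable order $\xi_0,(\xi_j),r,w,t$, these rows of $G$ form a block triangular matrix. Its five diagonal blocks are isometries and its other blocks have norm $O(1)$. This proves (9).

*Step 4: the central path.* By (9), the Newton decrement of $\gamma^Tu/\mu-\sum_i\log x_i$ at our point is $\delta=O(1/K)$. For a self-concordant function with decrement $\delta<1$, the minimizer lies within $\delta/(1-\delta)$ in the local norm [14, Section 4.1]. Thus $\|X^{-1}x(\mu)-e\|=O(1/K)$. It follows that

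$$\|s(\mu)\|_\infty=O(1),\qquad\sigma_{\min}(S(\mu)G)=\Omega(1),\qquad\|u(\mu)-u\|=O(\mu).\tag{11}$$

As $\mu\to0$, we obtain a dual optimal $s^*$ for which $S^*G$ is injective. By complementarity, the primal optimum is unique. It has $w_{K-1}=v_{K-1}$, because $Y_{K-1}\to1$.

*Step 5: standard form.* The matrix $G$ has a left inverse $R$ of norm $O(1)$ that does not depend on the hidden data. It reads $\xi$ from the rows $\xi\ge0$. It reads $r$, $w$ and $t$ from half sums and half differences of the paired rows, combining repeated rows isometrically. In particular, $Rh=0$.

Let the columns of $Z$ be an orthonormal basis of $\ker R$, and put

$$A=Z^T(I-GR),\qquad b=-Z^Th,\qquad c=R^T\gamma.$$

Then $\ker A=\operatorname{range}G$, $AZ=I$ and $\|A\|=O(1)$. Problem (P) is our problem written in the variables $x$. One round simulates a product with $A$ or $A^T$.

The solution of $M(\mu)(\Delta x,\Delta y)=(r_1,r_2)$ is given by

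$$\Delta x=Zr_2+G(G^TS^2G)^{-1}G^T(r_1-S^2Zr_2),\qquad\Delta y=Z^T(r_1-S^2\Delta x).$$

So (11) gives property 1.

For the starting point, take $\mu^0=K$. Then all $Y_j$ and $a_j$ vanish. Let $x^0$ be the point constructed above, and put

$$s^0=s+R^T(\gamma-G^Ts),\qquad y^0=Z^T(c-s^0).$$

Since $G^Ts^0=\gamma=G^Tc$, this pair satisfies the dual equations. Every row used by $R$ has $s$-value $\Omega(1)$ at $\mu^0$. Hence $\|X^0s^0/\mu^0-e\|=O(1/K)$, which completes property 2.

The starting point can be computed in $O(1)$ rounds. A point within distance $1/2$ of $x^*$ reveals $v_{K-1}$. By Lemma 4, finding one takes $K-O(1)=\Omega(n^{1/48})$ products. ∎

## 6 Applications in Conic Optimization and Machine Learning

Lasso regression and support vector machines have been proposed as applications of QIPMs, through quadratic [22] and second-order cone [10] formulations. Both are instances of (1) in which a spectral decomposition costs $O(n)$. A Gram matrix $Q$ never has to be formed, since it can be applied through the data matrix. Theorem 1 solves these problems with $O(\kappa^2\log(n\kappa)+\kappa L)$ passes over the data.

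For semidefinite optimization, $N$ is the Alizadeh–Haeberly–Overton Newton matrix. It is nonsingular at a strictly complementary, nondegenerate optimum [1]. With $m$ dense constraints on $r\times r$ matrices, and $O(r^3)$ operations per eigendecomposition, the total cost is

$$O\big((mr^2+r^3)(\kappa^2\log(r\kappa)+\kappa L)\big).$$

For $m\ge r$ and fixed $\kappa$, this is nearly linear in the input size, per bit of precision. So the optimally scaling primal-dual method sought in [12] exists for well-conditioned problems, and it needs neither QRAM nor an interior starting point.

## 7 Conclusions

We have shown that the matrix-vector complexity of $\kappa$-conditioned LO in high dimension is

$$\Theta\big(\kappa^2\log n+\kappa\log(1/\epsilon)\big).$$

The first term pays for finding the optimal basis, and the second for solving its linear system. When the primal-dual Newton matrix has polylogarithmic condition number and $L$ is polylogarithmic, no quantum method that must load the input has a polynomial advantage.

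These results leave room for quantum advantage in two places. One is the dependence on $\kappa$, since Theorem 2 concerns classical algorithms only. The other is the class of degenerate problems in Theorem 3. Both lower bounds apply to matrix-free algorithms and do not restrict methods that read and factor $A$. We have not optimized the exponent $1/48$.

It also remains open whether the term $\kappa^2\log n$ can be reduced when a starting center is given and the primal-dual Newton matrix is well conditioned along the entire path.
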